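# A Short Analysis of Model-Based Interval Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based Interval Estimation (MBIE) explores a finite discounted Markov Decision Process with bounded rewards by solving an optimistic model after every step. Strehl and Littman bounded the number of timesteps on which it fails to be $\epsilon$-optimal. This paper gives a short proof of their theorem, in which one Bellman inequality along the agent's path replaces the simulation lemma, the auxiliary MDP, the truncated horizon and the escape argument. For rewards in $[0,1]$, and up to logarithmic factors, the same proof improves the bound from $|S|^2|A|/((1-\gamma)^6\epsilon^3)$ to $|S|^2|A|/((1-\gamma)^4\epsilon^2)$.

## 1. Introduction

An agent placed in an unknown Markov Decision Process (MDP) must give up some reward to find out how its environment works. A learning algorithm is called probably approximately correct (PAC) if, with high probability, only polynomially much experience is spent in this way. Early examples are $E^3$ (Kearns & Singh, 2002) and R-max (Brafman & Tennenholtz, 2002).

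Model-based Interval Estimation (MBIE), which goes back to Wiering and Schmidhuber (1998), differs from these algorithms by revising its model after every observation. The main theorem of Strehl and Littman (2005, Proposition 3) concerns finite discounted MDPs with rewards in $[0,R_{\max}]$. It says that, with probability at least $1-\delta$, MBIE is $\epsilon$-optimal on all but

$$
O\!\left(\frac{|S|^2|A|\,R_{\max}^5\,L^3}{(1-\gamma)^6\epsilon^3}\right)
\quad\text{timesteps, where}\quad
L:=\ln\frac{|S||A|R_{\max}}{(1-\gamma)\epsilon\delta}.
\tag{1}
$$

This expression is not invariant under rescaling of the rewards, and we read it with $R_{\max}\ge1$. Section 6 shows that such a normalization is necessary.

This paper proves a stronger bound for the same algorithm by a simpler argument. The key observation is that one more sample of a state-action pair already tried $n$ times cannot shrink its optimistic backup below $n/(n+1)$ times its previous value. MBIE's successive value functions can therefore be chained together directly. The only outside results needed are Hoeffding's and Markov's inequalities and the basic facts about Bellman equations.

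## 2. Notation

Let $M=\langle S,A,T,R,\gamma\rangle$ be an MDP with finite state and action spaces and discount factor $0\le\gamma<1$. Taking action $a$ in state $s$ yields a reward in $[0,R_{\max}]$ with mean $R(s,a)$, and a next state drawn from $T(s,a,\cdot)$. We take $|S|\ge2$, as the formula for MBIE's transition interval requires, and fix $0<\delta<1$. Write

$$
N:=|S||A|,\qquad H:=\frac1{1-\gamma},\qquad v_{\max}:=HR_{\max}.
$$

The optimal value functions $V^*$ and $Q^*$ take values in $[0,v_{\max}]$. For a distribution $p$ and a function $V$ on $S$, let $p\cdot V:=\sum_s p(s)V(s)$. Inequalities between functions hold pointwise.

The partial path at time $t$ is $c_t=s_1,a_1,r_1,\dots,s_t$, and $E_t$ denotes expectation given $c_t$. A learning algorithm $\mathcal A$ is a non-stationary policy. Its value $V^{\mathcal A}(c_t):=E_t\big[\sum_{j\ge0}\gamma^jr_{t+j}\big]$ is nonnegative and satisfies

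$$
V^{\mathcal A}(c_t)=E_t\big[r_t+\gamma V^{\mathcal A}(c_{t+1})\big].
\tag{2}
$$

## 3. The Performance Metric and Earlier Analyses

We measure performance as Strehl and Littman (2005) do.

**Definition 1** (Kakade, 2003) *Given $\epsilon>0$, timestep $t$ is a **mistake** if $V^{\mathcal A}(c_t)<V^*(s_t)-\epsilon$. The total number of mistakes in a run is its **sample complexity of exploration**.*

There are no mistakes if $\epsilon>v_{\max}$, so we assume $0<\epsilon\le v_{\max}$ throughout.

Kearns and Singh (2002) and Kakade (2003) developed the usual method of analysis. It singles out the well-sampled, or "known", part of the MDP and builds an auxiliary MDP around it. A simulation lemma compares this MDP with the agent's model. The horizon is then truncated, and one shows that the agent either acts well or has a fair chance of escaping the known part. A concentration argument counts the escape attempts.

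Strehl and Littman (2005) applied this method to MBIE. There is an added difficulty, which they treat informally: MBIE's policy keeps changing even while it visits only known pairs. Their journal version (Strehl & Littman, 2008) avoids the difficulty by limiting the number of samples used for each pair. Strehl, Li and Littman (2006; 2009) condensed the method into a general theorem, which is the most economical earlier route we know to bounds like Equation 1. That theorem assumes a bounded number of value updates, so it too requires altering MBIE.

Later work obtained sharper bounds for other algorithms, including those of Lattimore and Hutter (2012) and Pazis, Parr and How (2016). Two analyses are especially close to ours. Zhang, Zhou and Ji (2020) bound sample complexity by a sum of Bellman errors from which the small terms are discarded, a clipping device also used by Simchowitz and Jamieson (2019). He, Zhou and Gu (2021) bound regret through a recursion for the gap between the optimistic value and the value of the non-stationary policy. We borrow both ideas. The algorithm of Zhang et al. updates in stages, and that of He et al. forces its estimates to be non-increasing. MBIE does neither, and Lemma 3 below takes the place of these properties.

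## 4. Model-Based Interval Estimation

This section restates the algorithm with the parameters chosen by Strehl and Littman (2005).

### 4.1. The Confidence Intervals

For $n\ge1$, let

$$
\delta_n:=\frac{3\delta}{2\pi^2Nn^2},\qquad
\alpha_n:=\sqrt{\frac{\ln(2/\delta_n)}{2n}},\qquad
\beta_n:=\sqrt{\frac{2\ln\big((2^{|S|}-2)/\delta_n\big)}{n}}.
$$

We use three properties of these radii:

- $2\alpha_n\le\beta_n$.
- $\sqrt n\,\alpha_n$ and $\sqrt n\,\beta_n$ increase with $n$.
- $\alpha_n$ and $\beta_n$ decrease to zero, since each is a multiple of $\sqrt{\ln(bn^2)/n}$ for some $b>e^2$.

Suppose that $(s,a)$ has been tried $n\ge1$ times before time $t$, with mean reward $\hat R_t(s,a)$ and empirical next-state distribution $\hat T_t(s,a,\cdot)$. Its reward interval is $\hat R_t(s,a)\pm R_{\max}\alpha_n$. Its transition interval $CI_t(s,a)$ is the set of distributions $p$ with $\|p-\hat T_t(s,a,\cdot)\|_1\le\beta_n$.

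### 4.2. Combining the Intervals

For such a pair, the optimistic backup of a function $V$ on $S$ is

$$
F_tV(s,a):=\hat R_t(s,a)+R_{\max}\alpha_n+\gamma\max_{p\in CI_t(s,a)}p\cdot V.
\tag{3}
$$

An untried pair has no intervals and receives the usual optimistic initial value, $F_tV(s,a):=v_{\max}$. In both cases, for any constant $d\ge0$,

$$
V\le V'+d\quad\text{implies}\quad F_tV\le F_tV'+\gamma d.
\tag{4}
$$

Hence $V\mapsto\max_aF_tV(\cdot,a)$ is a contraction. At each time $t$, MBIE computes its fixed point $\tilde V_t$ and takes an action $a_t$ maximizing $F_t\tilde V_t(s_t,\cdot)$. Ties may be broken by any function of $c_t$. From now on, $\mathcal A$ denotes this algorithm.

Let $W:=(1+\alpha_1)v_{\max}$. The optimistic rewards in Equation 3 lie in $[0,(1-\gamma)W]$, so backups preserve the range $[0,W]$. Thus $\tilde V_t$ and $F_t\tilde V_t$ always take values in $[0,W]$.

## 5. Basic Properties of MBIE

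Let $\tau$ be the first time at which some interval fails to contain the true $R(s,a)$ or $T(s,a,\cdot)$, with $\tau=\infty$ if this never happens. Whether $t<\tau$ is determined by $c_t$. The first lemma is standard, and its $L_1$ estimate is due to Weissman et al. (2003).

**Lemma 1** $\Pr(\tau<\infty)\le\delta/2$.

**Proof:** For each pair, draw an infinite sequence of independent outcomes in advance, and let the $n$th try reveal the $n$th outcome. Hoeffding's (1963) inequality states that the mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by $x>0$ with probability at most $\exp(-2nx^2)$.

The reward interval built from the first $n$ outcomes therefore fails with probability at most $2\exp(-2n\alpha_n^2)=\delta_n$. If the transition interval fails, then the empirical probability of some nonempty proper subset of $S$ exceeds its true probability by more than $\beta_n/2$. This has probability at most $(2^{|S|}-2)\exp(-n\beta_n^2/2)=\delta_n$. Summing over pairs and over $n$ gives $2N\sum_n\delta_n=\delta/2$. $\square$

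The next lemma provides lower bounds on $\tilde V_t$. The familiar optimism of MBIE is a special case.

**Lemma 2** *If $\eta\ge0$ and $V\le\max_aF_tV(\cdot,a)+\eta$, then $V\le\tilde V_t+H\eta$. In particular, $V^*\le\tilde V_t$ whenever $t<\tau$.*

**Proof:** Let $d$ be the least nonnegative number with $V\le\tilde V_t+d$. The hypothesis and Equation 4 give $V\le\tilde V_t+\gamma d+\eta$. So $d\le\gamma d+\eta$, that is, $d\le H\eta$. If $t<\tau$, the intervals contain the true parameters, so $Q^*\le F_tV^*$ and we may take $V=V^*$ and $\eta=0$. $\square$

We now show that one observation cannot lower the optimistic values by much. Let $n_t$ be the number of times the pair $(s_t,a_t)$ was tried before time $t$.

**Lemma 3** *On every run and for every $t$, $\ \tilde V_t\le\tilde V_{t+1}+HW/(n_t+1)$.*

**Proof:** Write $(s,a)=(s_t,a_t)$, $n=n_t$ and $\lambda=n/(n+1)$. The backups $F_t$ and $F_{t+1}$ differ only at $(s,a)$, where we claim that

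$$
F_{t+1}\tilde V_t(s,a)\ge\lambda\,F_t\tilde V_t(s,a).
\tag{5}
$$

This is clear for $n=0$, so let $n\ge1$. For the reward terms, $\hat R_{t+1}(s,a)\ge\lambda\hat R_t(s,a)$ and $\alpha_{n+1}\ge\lambda\alpha_n$. For the transition term, take any $p\in CI_t(s,a)$ and average the new observation into it:

$$
p':=\lambda p+(1-\lambda)\mathbf 1_{s_{t+1}},
$$

where $\mathbf 1_{s_{t+1}}$ is the point mass at $s_{t+1}$. The empirical distribution is updated by the same rule, so

$$
\|p'-\hat T_{t+1}(s,a,\cdot)\|_1=\lambda\|p-\hat T_t(s,a,\cdot)\|_1\le\lambda\beta_n\le\beta_{n+1}.
$$

Thus $p'\in CI_{t+1}(s,a)$, and $p'\cdot\tilde V_t\ge\lambda\,p\cdot\tilde V_t$. This proves Equation 5.

Since $F_t\tilde V_t\le W$, it follows that $\tilde V_t\le\max_aF_{t+1}\tilde V_t(\cdot,a)+W/(n+1)$. Now apply Lemma 2 at time $t+1$. $\square$

## 6. Sample Complexity of MBIE

The analysis follows a single quantity, the amount by which MBIE overestimates its own return:

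$$
G_t:=\tilde V_t(s_t)-V^{\mathcal A}(c_t)\le W.
$$

By Lemma 2, a mistake at a time $t<\tau$ forces $G_t>\epsilon$. Lemma 4 shows that $G_t$ obeys a Bellman inequality whose "reward" depends only on the visit count $n_t$. Lemma 5 shows that these rewards are negligible after $m$ visits to a pair, and bounds the total of the earlier ones. Summing over time then bounds the expected number of remaining mistakes from any partial path, and Markov's inequality finishes the proof.

The rewards in question are

$$
e_0:=HW,\qquad e_n:=2W\beta_n+\frac{HW}{n+1}\quad(n\ge1).
$$

**Lemma 4** *If $t<\tau$, then $G_t\le e_{n_t}+\gamma E_t[G_{t+1}]$.*

**Proof:** Write $n=n_t$. By Equation 2, it suffices to show that

$$
\tilde V_t(s_t)\le e_n+E_t\big[r_t+\gamma\tilde V_{t+1}(s_{t+1})\big].
$$

For $n=0$, this holds because $\tilde V_t\le W\le e_0$ and the expectation is nonnegative.

For $n\ge1$, expand $\tilde V_t(s_t)=F_t\tilde V_t(s_t,a_t)$ by Equation 3. Since $t<\tau$, the optimistic reward exceeds $R(s_t,a_t)$ by at most $2R_{\max}\alpha_n\le W\beta_n$. The maximizing $p$ is within $L_1$ distance $2\beta_n$ of $T(s_t,a_t,\cdot)$, hence within total variation distance $\beta_n$. As $\tilde V_t$ takes values in $[0,W]$, this gives $p\cdot\tilde V_t\le T(s_t,a_t,\cdot)\cdot\tilde V_t+W\beta_n$. Therefore

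$$
\tilde V_t(s_t)\le2W\beta_n+E_t\big[r_t+\gamma\tilde V_t(s_{t+1})\big].
$$

By Lemma 3, replacing $\tilde V_t$ with $\tilde V_{t+1}$ on the right costs at most $HW/(n+1)$. $\square$

The remaining lemma is a calculation with the sequence $e_n$.

**Lemma 5** *Let $\theta:=\epsilon/(6HW)$, and let $m$ be the least positive integer with $\beta_m\le\theta$. Then*

*(a) $e_n\le\epsilon/(2H)$ for all $n\ge m$;*

*(b) $W+N\sum_{n<m}e_n\le Nm\epsilon/H$;*

*(c) $m=O\big(R_{\max}^2H^4L\,(|S|+L+\ln H)/\epsilon^2\big)$.*

**Proof:** Put $C:=(2^{|S|}-2)/\delta_1$, so that $n\beta_n^2=2\ln C+4\ln n\ge1+\ln n$. Since $H\theta\le1$,

$$
1\le H\le H(1+\ln m)\le Hm\beta_m^2\le m\theta.
\tag{6}
$$

For $n\ge m$, this gives $e_n\le2W\theta+W\theta=\epsilon/(2H)$, which is (a).

For $1\le n<m$ we have $\beta_n\le\theta\sqrt{m/n}$, and these terms sum to at most $2m\theta$. So $\sum_{n<m}e_n\le4Wm\theta+HW(1+\ln m)\le5Wm\theta$. By Equation 6, the left side of (b) is then at most $6NWm\theta=Nm\epsilon/H$.

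For (c), the inequality $\ln y\le y$ at $y=n\theta^2/8$ gives $4\ln n\le n\theta^2/2+4\ln(8/\theta^2)$. Hence $\beta_n\le\theta$ once $n\ge4\theta^{-2}\ln(64C/\theta^4)$. Finally, $(1+\alpha_1)^2=O(L)$, so $\theta^{-2}=O(R_{\max}^2H^4L/\epsilon^2)$ and $\ln(64C/\theta^4)=O(|S|+L+\ln H)$. $\square$

We are ready for the main result.

**Proposition 1** *Let $M$ be a finite MDP as in Section 2, let $0<\epsilon\le v_{\max}$ and $0<\delta<1$, and let $m$ be as in Lemma 5. With probability at least $1-\delta$, the MBIE algorithm of Section 4 satisfies $V^{\mathcal A}(c_t)\ge V^*(s_t)-\epsilon$ on all but at most*

$$
4Nm\left\lceil\log_2\frac2\delta\right\rceil
=O\!\left(\frac{|S||A|\,\big(|S|+L+\ln\frac1{1-\gamma}\big)\,R_{\max}^2\,L^2}{(1-\gamma)^4\epsilon^2}\right)
\tag{7}
$$

*timesteps $t$.*

**Proof:** Define the excess $Y_t\in[0,W]$ and the charge $\kappa_t\ge0$ by

$$
Y_t:=\max\{G_t-\epsilon/2,\,0\}\,\mathbf 1[t<\tau],\qquad
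\kappa_t:=e_{n_t}\mathbf 1[n_t<m]+W\,\mathbf 1[\tau=t+1].
$$

Each pair is tried at most once at each visit count, and $\tau=t+1$ for at most one $t$. By Lemma 5(b), $\sum_t\kappa_t\le Nm\epsilon/H$ on every run.

For $t<\tau$, subtracting $\epsilon/2$ from both sides of Lemma 4 gives

$$
G_t-\frac\epsilon2\le\Big(e_{n_t}-\frac\epsilon{2H}\Big)+\gamma E_t\Big[G_{t+1}-\frac\epsilon2\Big].
$$

The term in parentheses is at most $e_{n_t}\mathbf 1[n_t<m]$ by Lemma 5(a). Also, $G_{t+1}-\epsilon/2\le Y_{t+1}+W\mathbf 1[\tau=t+1]$ when $t<\tau$. Since $\kappa_t$ and $Y_{t+1}$ are nonnegative, we obtain

$$
Y_t\le E_t[\kappa_t+\gamma Y_{t+1}].
\tag{8}
$$

Equation 8 also holds for $t\ge\tau$, where $Y_t=0$. As $Y$ is bounded, iterating it yields $Y_u\le E_u\big[\sum_{j\ge0}\gamma^j\kappa_{u+j}\big]$ for every $u$. Summing over $u\ge t$,

$$
E_t\Big[\sum_{u\ge t}Y_u\Big]\le\sum_{j\ge0}\gamma^j\,E_t\Big[\sum_{u\ge t}\kappa_{u+j}\Big]\le Nm\epsilon.
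$$

Let $Z_t$ be the number of mistakes $u$ with $t\le u<\tau$. Each has $Y_u>\epsilon/2$ by Lemma 2, so $E_t[Z_t]\le2Nm$. With $k:=4Nm$, Markov's inequality gives

$$
\Pr(Z_t>k\mid c_t)\le\tfrac12\qquad\text{for every }t\text{ and }c_t.
\tag{9}
$$

Fix an integer $j\ge0$. Let $B_t$ be the event that $t<\tau$ and $t$ is the $(jk+1)$st mistake. These events are disjoint, their union is $\{Z_1>jk\}$, and $B_t$ is determined by $c_t$. By Equation 9,

$$
\Pr\big(Z_1>(j+1)k\big)=\sum_t\Pr(B_t\text{ and }Z_t>k)\le\tfrac12\Pr(Z_1>jk).
$$

Hence $\Pr(Z_1>jk)\le2^{-j}$, which is at most $\delta/2$ for $j=\lceil\log_2(2/\delta)\rceil$. By Lemma 1, $Z_1$ counts all the mistakes of the run except with probability $\delta/2$. The asymptotic form in Equation 7 follows from Lemma 5(c) and $j=O(L)$. $\square$

To recover the theorem of Strehl and Littman, note that $|S|+L+\ln H=O(|S|HL)$ and $1\le HR_{\max}/\epsilon$. So, for every $R_{\max}>0$, Equation 7 is

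$$
O\!\left(\frac{|S|^2|A|\,R_{\max}^3\,L^3}{(1-\gamma)^6\epsilon^3}\right),
$$

which gives Equation 1 when $R_{\max}\ge1$.

Equation 1 cannot hold with an absolute constant as $R_{\max}\to0$. Multiplying the rewards, $R_{\max}$ and $\epsilon$ by $x>0$ does not change the mistakes, but it multiplies Equation 1 by $x^2$. For small $x$, the bound would allow no mistakes at all. Yet MBIE's first action is chosen blindly, and it may lead to an absorbing state with no reward when another action would have earned $v_{\max}$.

## 7. Conclusion

We have derived the sample-complexity theorem for MBIE, with a better dependence on $\epsilon$ and $1-\gamma$, by summing one Bellman inequality along the agent's path. Three steps account for the simplification.

First, Lemma 3 controls the effect of replanning, so the algorithm needs no cap on its samples or updates. Together with Lemma 4, it replaces the simulation lemmas, the known-state MDP, the induced inequality and the truncation lemma. It is in the spirit of algorithmic stability (Bousquet & Elisseeff, 2002), though we know of no earlier use of it for MBIE.

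Second, the first failure of a confidence interval is treated as one more charge, paid at most once. This removes the step of the original proof that reduces $\delta$ to at most $\epsilon/v_{\max}$. The algorithm therefore need not be told $\epsilon$.

Third, the bound on expected mistakes holds from every partial path. The classical restart argument, familiar from Khas'minskii's (1959) lemma, then gives high probability with no further concentration inequality.

We make no claim that Equation 7 is tight. The lower bound of Lattimore and Hutter (2012) has order $|S||A|/((1-\gamma)^3\epsilon^2)$ for rewards in $[0,1]$, which leaves a gap of $|S|/(1-\gamma)$ up to logarithmic factors.
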